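\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amsfonts,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\newtheorem*{thmE}{Theorem E}
\newtheorem*{thmF}{Theorem F}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\su}{\mathfrak{su}}
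\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Inverse Scattering Problem for the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Deep Linear Network (DLN) applies a product of weight matrices to its input. In the continuum limit of Pfaff and Uhlenbeck the weights become a connection on an interval, and the function computed by the network records only its holonomy. We ask how much more can be seen by watching this function change under training. The answer is the whole connection, up to unitary and scalar gauge. After one gradient step the network computes the nonlinear Fourier transform of its own Higgs field, with the learning rate as spectral parameter. A single generic loss therefore determines the connection, and growth in the learning rate locates the depth at which two networks first differ. For complex weights, gradient flow carries the same information, and a dual argument finds the closure of every training orbit. This gives all continuous conservation laws at infinite depth, and shows that training has a finite-dimensional model only when the moment map is scalar.
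\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In November 2026 Pfaff and Uhlenbeck \cite{PU26} described the infinitely deep limit of the Deep Linear Network (DLN) as a dimensionally reduced Yang-Mills theory. A DLN with $N$ layers multiplies its input by a product $W_N\cdots W_1$ of $n\times n$ matrices. In the limit, the weights are replaced by a connection $\frac{\mathrm d}{\mathrm dx}-a$ on $[0,1]$, and the product by
$$T(a)=X(1),\qquad\text{where}\quad X'=aX,\quad X(0)=I.$$
The Hermitian part $h=\frac12(a+a^*)$ is the Higgs field. The moment map $\omega=(a+a^*)'-[a,a^*]$ plays the role of the curvature.

Two connections have the same $T$ exactly when they differ by a gauge transformation, $g\cdot a=(g'+ga)g^{-1}$ with $g(0)=g(1)=I$. So someone who can only evaluate the network learns $n^2$ numbers about an infinite-dimensional object. Training, however, uses a metric, and most gauge transformations do not preserve that metric. This suggests a question. \emph{If one may train the network, but may only ever look at $T$, how much of the connection can one find out?}

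The related work we know of concerns what training preserves. Arora, Cohen, and Hazan \cite{ACH18} showed that gradient flow conserves the finite-depth moment map, and that $T$ obeys a closed equation when it vanishes. Cohen, Menon, and Veraszto \cite{CMV23} studied that equation at infinite depth. Marcotte, Peyr\'e, and Gribonval \cite{MPG26} obtained a closed equation for scalar moment maps, at finite and infinite depth, and proved a converse for two layers. That the moment map gives all conservation laws was proved for two real layers in \cite{MGP23}, and for every finite depth, at regular points, by Yi and You \cite{YY26}. The last paper is the closest to our question. It also asks which changes of the weights later training can detect, and counts these directions for a network of widths $3,7,3,3$.

At infinite depth a count of directions no longer settles such questions. We show that they belong to inverse scattering, and answer them at every connection.

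Throughout, $n\geq2$. For a loss $f(T)$, the downward gradient at $a$ is
$$V_Q(a)=(X^*)^{-1}QX^*,\qquad Q=-T^*\nabla f(T).$$
The matrix $Q$ is known to the person doing the training, who can choose it freely. We call $\rho_a(Q)=T(a+V_Q(a))$ the \emph{step response}. Thus $\rho_a(tQ)$ is what the network computes after one step with learning rate $t$. We call a gauge transformation \emph{conformal} if $g(x)^*g(x)$ is scalar for each $x$, that is, if $g$ is a positive function times a unitary gauge transformation. Training cannot detect these.

The paper is organized as follows. Section \ref{s2} computes the step response, first for finite $N$ and then in the continuum. Here and in Section \ref{s3} the weights may be real or complex.

\begin{thmA}[Theorem \ref{t:step}]
Let $J=2X^*h(X^*)^{-1}$. Then $\rho_a(tQ)=(T^*)^{-1}\Psi(1)$, where
$$\Psi'=(tQ+J)\Psi,\qquad \Psi(0)=I.$$
\end{thmA}

This is the matrix form of the scattering problem of Ablowitz, Kaup, Newell, and Segur \cite{AKNS74}. Section \ref{s3} inverts it, and finds exactly what a single loss reveals.

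\begin{thmB}[Theorem \ref{t:unique}]
Let $Q$ be diagonalizable over $\CC$. Then $\rho_a(tQ)=\rho_b(tQ)$ for all $t$ in an interval if and only if $b=g\cdot a$, where $g^*g$ commutes with $V_Q(a)$ at every $x$. For every $a$ and almost every $Q$, this forces $g$ to be conformal.
\end{thmB}

The learning rate is dual to the depth, in the sense of the Paley-Wiener theorem.

\begin{thmC}[Theorem \ref{t:depth} abbreviated]
Let $b=g\cdot a$, and let $[0,c]$ be the largest initial interval on which $g$ is conformal. For almost every projection $P$ of rank one,
$$\limsup_{t\in\RR,\ |t|\to\infty}\ \frac1{|t|}\log\left|\rho_b(tP)\rho_a(tP)^{-1}\right|=1-c.$$
\end{thmC}

The analysis behind Theorems B and C is classical in kind. Malamud \cite{Mal99,Mal15} proved that the monodromy matrix of a first order system determines an off-diagonal potential, and Clark and Gesztesy \cite{CG02} proved local uniqueness theorems for Dirac systems. We use the Phragm\'en-Lindel\"of method familiar in that subject (see \cite{Ben01}), and prove the version we need. What is new is that training produces these spectral data, and the consequences for the network.

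Section \ref{s4} turns to gradient flow. From that point on the weights are complex, as in the geometry of \cite{PU26}. A flow conserves $\omega$ and a finite step does not, so a flow might be expected to reveal less. It turns out to reveal just as much.

\begin{thmD}[Theorem \ref{t:flow} abbreviated]
Two connections have the same $T$ after every finite sequence of gradient flows if and only if they differ by a conformal gauge transformation.
\end{thmD}

Section \ref{s5} uses the symplectic structure to pass from what training reveals to where training can go.

\begin{thmE}[Theorem \ref{t:orbit}, Corollary \ref{c:laws}]
For every $a$, the $H^1$ closure of the set of connections reachable from $a$ by gradient flows is
$$\{\,b\mid \omega(b)=\omega(a),\ \ \im\Tr b'=\im\Tr a'\,\}.$$
Every continuous conservation law is a function of $\omega$ and $\im\Tr a'$.
\end{thmE}

\begin{thmF}[Theorem \ref{t:model}]
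The evolution of $T$ under gradient flows starting from $a$ is reproduced by a smooth system with finitely many variables if and only if $\omega(a)$ is scalar almost everywhere.
\end{thmF}

So the closed equations of \cite{CMV23,MPG26} cannot be extended to any other complex connection, even by adding finitely many auxiliary variables.

The finite theory differs in two ways. First, the scalar gauge is visible for finite $N$, apart from certain reflections (Theorems \ref{t:finite} and \ref{t:flow}). Second, the law $\im\Tr a'$ is created by the limit: its discrete analogue is conserved only where the moment map vanishes (Remark \ref{r:phase}).

Our proofs of Theorems D, E, and F need the complex structure. We do not know whether their analogues hold for real weights trained only on real losses.

\section{The gradient step and the nonlinear Fourier transform}\label{s2}

Let $\KK$ be $\RR$ or $\CC$. In the real case, unitary means orthogonal. Matrices carry the inner product $\re\Tr AB^*$, and a \emph{loss} is a smooth real function $f$ on $GL(n,\KK)$.

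We begin with $W=(W_1,\dots,W_N)\in GL(n,\KK)^N$. Set $X_0=I$ and
$$X_p=W_p\cdots W_1,\qquad Y_p=X_p^*,\qquad S_p=Y_pX_p,\qquad T=X_N.$$
A gauge transformation replaces $X_p$ by $G_pX_p$, with $G_0=G_N=I$. The moment map has components $\Omega_p=W_{p+1}^*W_{p+1}-W_pW_p^*$. Since $\delta T=\sum_pTX_p^{-1}\,\delta W_p\,X_{p-1}$, the downward gradient of $f(T)$ has components
$$V_Q(W)_p=Y_p^{-1}QY_{p-1},\qquad Q=-T^*\nabla f(T).$$
Put $\rho_W(Q)=T(W+V_Q(W))$.

\begin{prop}\label{p:finite}
Let $J_p=S_pS_{p-1}^{-1}$. Then
$$\rho_W(Q)=(T^*)^{-1}(Q+J_N)\cdots(Q+J_1),\qquad J_{p+1}-J_p=Y_p\Omega_pY_p^{-1}.$$
\end{prop}

\begin{proof}
We have $J_p=Y_pW_pY_{p-1}^{-1}$, so $W_p+V_Q(W)_p=Y_p^{-1}(Q+J_p)Y_{p-1}$, and the product telescopes. From $Y_p=Y_{p-1}W_p^*$ we get
\begin{equation}\label{e:Jp}
J_p=Y_pW_pW_p^*Y_p^{-1},\qquad J_{p+1}=Y_pW_{p+1}^*W_{p+1}Y_p^{-1},
\end{equation}
which gives the second formula.
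\end{proof}

In the continuum we use the spaces of \cite{PU26}. The connections form the Hilbert space $\mA=H^1([0,1],\gl(n,\KK))$, which is closed under pointwise products. Topological statements refer to the $H^1$ norm, while gradients are taken for
$$\langle\xi,\eta\rangle=\int_0^1\re\Tr\xi\eta^*\,\mathrm dx.$$
The gauge group $\mG$ consists of the $H^2$ maps $g\colon[0,1]\to GL(n,\KK)$ with $g(0)=g(1)=I$. We have $X_{g\cdot a}=gX_a$. Hence $T(a)=T(b)$ if and only if $b=g\cdot a$ for some $g\in\mG$, namely $g=X_bX_a^{-1}$.

Again write $Y=X^*$ and $S=YX$, so that $Y'=Ya^*$. The map $a\mapsto X\in H^2$ is given by an everywhere convergent power series. Its derivative in the direction $\eta$ is
\begin{equation}\label{e:dX}
\delta X(x)=X(x)\int_0^xX^{-1}\eta X.
\end{equation}
Setting $x=1$ shows that the downward gradient of $f(T)$ is $V_Q(a)=Y^{-1}QY$, as in \cite[Proposition 5.1]{PU26}.

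\begin{df}
For a continuous matrix function $J$ and $Q\in\gl(n,\CC)$, let $\Psi(x;Q)$ solve $\Psi'=(Q+J)\Psi$ with $\Psi(0;Q)=I$. The \emph{nonlinear Fourier transform} of $J$ is the entire function $\mF_J(Q)=\Psi(1;Q)$.
\end{df}

The name is explained by the term linear in $J$. If $Q$ is diagonal with entries $q_j$, that term in $e^{-tQ}\mF_J(tQ)$ has entries $\int_0^1e^{-t(q_j-q_k)x}J_{jk}\,\mathrm dx$.

\begin{thm}\label{t:step}
Let $J=J_a=Y(a+a^*)Y^{-1}$. Then
$$\rho_a(Q)=(T^*)^{-1}\mF_J(Q),\qquad \Psi(x;0)=S(x),\qquad J'=Y\omega Y^{-1}.$$
\end{thm}

\begin{proof}
We compute
$$(Y^{-1}\Psi)'=\left(-a^*+Y^{-1}(Q+J)Y\right)Y^{-1}\Psi=\left(a+V_Q(a)\right)Y^{-1}\Psi.$$
So $Y^{-1}\Psi$ is the solution $X$ belonging to the connection $a+V_Q(a)$. Taking $x=1$ gives the first formula, and taking $Q=0$ gives the second. Finally, $Y^{-1}J'Y=(a+a^*)'+[a^*,a+a^*]=\omega$.
\end{proof}

\begin{lem}\label{l:conf}
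A conformal $g\in\mG$ commutes with every gradient step and every gradient flow.
\end{lem}

\begin{proof}
It preserves $T$, and hence $Q$. Since $g^*$ is a scalar multiple of $g^{-1}$,
$$V_Q(g\cdot a)=(g^*)^{-1}V_Q(a)g^*=gV_Q(a)g^{-1}.$$
Now use $g\cdot(a+\eta)=g\cdot a+g\eta g^{-1}$.
\end{proof}

\section{The inverse problem}\label{s3}

For finite $N$ the problem is to factor the polynomial in Proposition \ref{p:finite}. Two neighboring factors can be exchanged if they differ by a scalar, and this exchange is realized on the weights.

\begin{df}
Suppose $\Omega_p=cI$. The \emph{reflection} at $p$ replaces $(W_p,W_{p+1})$ by $(GW_p,W_{p+1}G^{-1})$, where
$$G=(W_{p+1}^*W_{p+1})^{1/2}(W_pW_p^*)^{-1/2}.$$
\end{df}

The two factors of $G$ commute. So the reflection exchanges $W_pW_p^*$ with $W_{p+1}^*W_{p+1}$, sends $c$ to $-c$, and is an involution. It is an analogue of the reflection functors on quiver varieties \cite{Nak03}.

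\begin{thm}\label{t:finite}
Two networks of depth $N$ have the same step response if and only if they are related by finitely many reflections and unitary gauge transformations.
\end{thm}

\begin{proof}
A unitary gauge transformation changes no $S_p$. The reflection at $p$ changes only $S_p$, multiplying it on the left by $Y_pG^2Y_p^{-1}$. By \eqref{e:Jp}, the new $J_p$ is the old $J_{p+1}$. The product $J_{p+1}J_p$ is unchanged and $J_{p+1}=J_p+cI$, so the reflection exchanges $J_p$ and $J_{p+1}$. By Proposition \ref{p:finite} it preserves the response.

Conversely, suppose $\rho_W=\rho_{\tilde W}$. Taking $Q=0$ gives $T=\tilde T$, so
$$(Q+J_N)\cdots(Q+J_1)=(Q+\tilde J_N)\cdots(Q+\tilde J_1)\quad\text{for all }Q.$$
Put $A_p=\tilde J_p-J_1$ and $M=Q+J_1$. Then
\begin{equation}\label{e:kill}
(M+A_N)\cdots(M+A_1)v=0\quad\text{whenever }Mv=0.
\end{equation}
Taking $M=0$ shows that some $A_p$ is not a nonzero scalar. Let $A_m$ be the first such.

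If $A_m$ is not scalar, choose $v$ so that $v$ and $w=A_mv$ are independent, and a projection $P$ with $Pv=0$ and $Pw=w$. For $M=tP$, the coefficient of $t^{N-m}$ in \eqref{e:kill} is a nonzero multiple of $w$. This is a contradiction, so $A_m=0$.

Since $A_1,\dots,A_{m-1}$ are scalar, reflections of $\tilde W$ at $m-1,\dots,1$ move $\tilde J_m=J_1$ into the first place. Cancel the common right factor and repeat. In the end all the $J_p$ agree. Then all the $S_p$ agree, so each $\tilde X_pX_p^{-1}$ is unitary.
\end{proof}

In the continuum there is no first factor to remove. Its place is taken by one estimate, which we will use three times. Let $E$ be a finite-dimensional complex vector space and $\Lambda$ a diagonalizable operator on $E$. Let $B\colon[0,1]\to\operatorname{End}E$ be continuous and $K\colon[0,1]\to E$ integrable. For $t\in\CC$, let $R(x;t)$ solve
\begin{equation}\label{e:R}
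R'=(t\Lambda+B)R+K,\qquad R(0;t)=0.
\end{equation}
For each $x$, the function $R(x;\cdot)$ is entire, and of exponential type by Gronwall's inequality. We give $E$ an inner product making the eigenspaces of $\Lambda$ orthogonal.

\begin{lem}\label{l:est}
Let $|\zeta|=1$ and $0\le\kappa<\delta$. Suppose $|\re\zeta\mu|\geq\delta$ for every nonzero eigenvalue $\mu$ of $\Lambda$. Then there is a constant $c_0$ such that, for $t=r\zeta$ with $r$ large and all $x\in[0,1]$,
$$|R(x;t)|\le c_0\left(1+e^{-\kappa r(1-x)}|R(1;t)|\right).$$
\end{lem}

\begin{proof}
Let $w(x)$ be the expression in parentheses. It is nondecreasing, at least $1$, and satisfies $w(y)\le e^{\kappa r(y-x)}w(x)$ for $y\geq x$. Put $m=\max_x|R|/w$. Split $R=R_-+R_0+R_+$ according to the sign of $\re\zeta\mu$, so that $\Lambda R_0=0$. We integrate $R_-$ from the left and $R_+$ from the right:
\begin{align*}
R_-(x)&=\int_0^xe^{(x-y)t\Lambda}(BR+K)_-\,\mathrm dy,\\
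R_+(x)&=e^{-(1-x)t\Lambda}R_+(1)-\int_x^1e^{-(y-x)t\Lambda}(BR+K)_+\,\mathrm dy.
\end{align*}
On the subspaces where they act, the exponentials under the integrals have norm at most $e^{-\delta r|x-y|}$. The boundary term is at most $w(x)$. Hence
$$|R_\pm(x)|\le\left(1+\|K\|_{L^1}+\frac{m\|B\|_\infty}{(\delta-\kappa)r}\right)w(x).$$
Next, $R_0'=(BR+K)_0$ and $R_0(0)=0$. Since $w$ is nondecreasing, Gronwall's inequality bounds $|R_0(x)|$ by a constant times $(1+m/r)w(x)$. Altogether $m\le c_1(1+m/r)$, with $c_1$ independent of $r$. For $r\geq2c_1$ this gives $m\le2c_1$.
\end{proof}

\begin{cor}\label{c:liouville}
If $R(1;t)=0$ for all $t$, then $R$ is independent of $t$ and $\Lambda R=0$.
\end{cor}

\begin{proof}
By the lemma, $R(x;\cdot)$ is bounded on each ray from the origin, with finitely many exceptions. Choose three good rays which cut the plane into sectors of angle less than $\pi$. By the Phragm\'en-Lindel\"of theorem, $R(x;\cdot)$ is bounded on each sector, so it is constant. Comparing \eqref{e:R} for two values of $t$ gives $\Lambda R=0$.
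\end{proof}

\begin{thm}\label{t:unique}
Let $a,b\in\mA$, and let $Q\in\gl(n,\KK)$ be diagonalizable over $\CC$. The following are equivalent.
\begin{itemize}
\item[(a)] $\rho_a(tQ)=\rho_b(tQ)$ for all $t$ in some nonempty open interval.
\item[(b)] $b=g\cdot a$ for some $g\in\mG$ with $[g^*g,V_Q(a)]=0$ on $[0,1]$.
\end{itemize}
For each $a$ there is a null set of matrices $Q$ outside of which, for all $b$, condition (a) holds exactly when $b=g\cdot a$ with $g$ conformal.
\end{thm}

\begin{proof}
By Theorem \ref{t:step}, both sides of (a) extend to entire functions of $t$. So (a) implies equality for all $t\in\CC$, and $t=0$ gives $T(a)=T(b)$. We may therefore assume $b=g\cdot a$ in both directions.

Put $R(x;t)=\Psi_b(x;tQ)\Psi_a(x;tQ)^{-1}-I$. Then $R(0;t)=0$ and
\begin{equation}\label{e:ratio}
R'=t[Q,R]+J_bR-RJ_a+(J_b-J_a).
\end{equation}
This is \eqref{e:R} with the diagonalizable operator $\Lambda=[Q,\cdot\,]$, and (a) says that $R(1;t)=0$ for all $t$. By Theorem \ref{t:step},
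$$I+R(x;0)=S_bS_a^{-1}=Y_a\,g^*g\,Y_a^{-1}.$$
So at each $x$,
\begin{equation}\label{e:comm}
[Q,R(x;0)]=0\quad\Longleftrightarrow\quad[g^*g,V_Q(a)](x)=0.
\end{equation}
Corollary \ref{c:liouville} now shows that (a) implies (b). If (b) holds, then $R(x;0)$ solves \eqref{e:ratio} for every $t$. Hence $R(1;t)=R(1;0)=0$, which is (a).

For the last statement, let $\Sigma$ be the set of $V\in\gl(n,\KK)$ such that some nonscalar matrix commutes with both $V$ and $V^*$. This is a real algebraic set. It does not contain the nilpotent Jordan block, so it is null. For fixed $x$, the map $Q\mapsto V_Q(a)(x)$ is a linear isomorphism. So almost every $Q$ is diagonalizable and has $V_Q(a)(x)\notin\Sigma$ for all rational $x$. A Hermitian matrix which commutes with $V$ also commutes with $V^*$. For such $Q$, condition (b) therefore makes $g^*g$ scalar at rational $x$, and so everywhere.
\end{proof}

\begin{rmk}
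Diagonalizability is needed. Take $n=2$, $a=0$, the nilpotent matrix unit $Q=E_{12}$, and $g=\operatorname{diag}(1,\gamma)$ with $\gamma>0$. Then $\rho_{g\cdot a}(tQ)=I+tQ\int_0^1\gamma^2$, which sees only one integral of $\gamma$.
\end{rmk}

A single example $(z,y)$, with loss $\frac12|Tz-y|^2$, gives $Q=T^*(y-Tz)z^*$. Every projection $P$ of rank one arises in this way, and so does $-P$.

\begin{thm}\label{t:depth}
Let $b=g\cdot a$ and $P^2=P$. Let $[0,c]$ be the largest initial interval on which $[g^*g,V_P(a)]=0$. Then
$$\limsup_{t\in\RR,\ |t|\to\infty}\ \frac1{|t|}\log\left|\rho_b(tP)\rho_a(tP)^{-1}\right|=1-c.$$
For almost every $P$ of rank one, $[0,c]$ is the largest initial interval on which $g^*g$ is scalar.
\end{thm}

\begin{proof}
Call the left side $\tau$, and use \eqref{e:ratio} with $Q=P$. The eigenvalues of $\Lambda$ lie in $\{0,\pm1\}$. We have
$$\rho_b(tP)\rho_a(tP)^{-1}=(T^*)^{-1}(I+R(1;t))T^*.$$
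This matrix has determinant $1$, because $\det\Psi(1;tP)=e^{t\Tr P}\det T^*T$ for both connections. So $\tau\geq0$.

On $[0,c]$ we have $R(x;t)=R(x;0)$, by \eqref{e:comm} and uniqueness for \eqref{e:ratio}. Gronwall's inequality on $[c,1]$ then gives $|R(1;t)|=O(e^{(1-c)|t|})$. Thus $\tau\le1-c$.

Now let $0\le x<1-\tau$, and choose $\kappa<1$ with $\kappa(1-x)>\tau$. Lemma \ref{l:est}, with $\zeta=\pm1$ and $\delta=1$, shows that $R(x;\cdot)$ is bounded on the real axis. For imaginary $t$ the operator $t\Lambda$ is skew-adjoint, so Gronwall's inequality bounds $R(x;\cdot)$ on the imaginary axis. The Phragm\'en-Lindel\"of theorem in each quadrant shows that $R(x;\cdot)$ is constant. By \eqref{e:ratio}, $[P,R]=0$ on $[0,1-\tau)$, so $c\geq1-\tau$.

Finally, let $[0,c_*]$ be the largest initial interval on which $g^*g$ is scalar. Clearly $c\geq c_*$. If $c_*<1$, choose $x_j\downarrow c_*$ at which $Y_ag^*gY_a^{-1}$ is not scalar. A rank one $P$ commutes with such a matrix only if its range is an eigenline. This excludes a null set of $P$ for each $j$, and for all other $P$ we have $c=c_*$.
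\end{proof}

\section{The information in the gradient flows}\label{s4}

From now on $\KK=\CC$. A \emph{schedule} is a finite list of losses with nonnegative durations. We run it by following the downward gradient flows in turn. These are flows of smooth vector fields, so they exist at least for short times. Two networks \emph{learn alike} if they have the same $T$ after every schedule which can be run from both.

Linear losses will be enough. For $C\in\gl(n,\CC)$, put
$$F_C=\re\Tr(TC^*),\qquad Z_C=\nabla F_C=Y^{-1}T^*CY.$$
The flow of $Z_C$ is the downward flow for the loss $F_{-C}$. We write $Z_C\phi$ for the derivative of a function $\phi$ along $Z_C$. The point of this section is that $T$ is a holomorphic function of $a$, while $Z_C$ is an antiholomorphic function of $a$. The operator
$$\partial_C\phi=\tfrac12\left(Z_C\phi-i\,(Z_{iC}\phi)\right)$$
exploits this. It is complex linear in $C$.

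\begin{lem}\label{l:straight}
For all $k\geq0$,
$$\partial_C^kT(a)=\frac{\mathrm d^k}{\mathrm dt^k}\Big|_{t=0}T(a+tZ_C(a)).$$
The same holds for finite $N$.
\end{lem}

\begin{proof}
Since $Z_{iC}=iZ_C$, the operator $\partial_C$ applies the complex linear part of the differential to the vector $Z_C$. So it obeys the Leibniz rule for complex multilinear expressions, agrees with $Z_C$ on holomorphic maps, and kills antiholomorphic maps. The right side of the formula is $d^kT(Z_C,\dots,Z_C)$. When we apply $\partial_C$ to it, only the holomorphic factor $d^kT$ is differentiated, and we get $d^{k+1}T(Z_C,\dots,Z_C)$. The formula follows by induction.
\end{proof}

\begin{thm}\label{t:flow}\hfill
\begin{itemize}
\item[(a)] Two networks of depth $N$ learn alike if and only if they are related by reflections and unitary gauge transformations.
\item[(b)] Two connections $a,b$ learn alike if and only if $b=g\cdot a$ with $g$ conformal. For each $a$ and almost every $C$, it is enough to test schedules made of the two flows $Z_C$ and $Z_{iC}$.
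\end{itemize}
\end{thm}

\begin{proof}
Follow $Z_{C_1},\dots,Z_{C_k}$ for times $s_1,\dots,s_k$, and differentiate the resulting $T$ once in each $s_j$ at zero. This gives $Z_{C_1}\cdots Z_{C_k}T$ at the starting point. So schedules made of $Z_C$ and $Z_{iC}$ determine all the $\partial_C^kT$ there. By Lemma \ref{l:straight}, they determine the entire function $t\mapsto\rho(tT^*C)$. Necessity now follows from Theorems \ref{t:finite} and \ref{t:unique}.

Sufficiency in (b) is Lemma \ref{l:conf}. In (a), unitary gauge transformations are isometries preserving $T$, so only reflections need checking. We use a two-layer computation from \cite{TFHV21}.

Put $B=W_{p+1}W_p$, and let $M$ be the downward gradient of the loss with respect to $B$. Along the flow, $\dot W_p=W_{p+1}^*M$ and $\dot W_{p+1}=MW_p^*$. So $\Omega_p=cI$ persists, and
$$\dot B=W_{p+1}W_{p+1}^*M+MW_p^*W_p.$$
The matrices $W_p^*W_p+\frac c2$ and $W_{p+1}W_{p+1}^*-\frac c2$ are positive, since each is similar to $\frac12(W_pW_p^*+W_{p+1}^*W_{p+1})$. Their squares are $B^*B+\frac{c^2}4$ and $BB^*+\frac{c^2}4$. Hence
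$$\dot B=\left(BB^*+\tfrac{c^2}4\right)^{1/2}M+M\left(B^*B+\tfrac{c^2}4\right)^{1/2}.$$
Thus $B$ and the other $N-2$ weights obey a closed system which depends only on $c^2$. The reflection changes neither this system nor its initial data.
\end{proof}

The quantities that appeared in this proof also govern the Lie brackets of the flows. Let $\mO$ be the real span of the functions $Z_{C_1}\cdots Z_{C_k}F_{C_0}$ on $\mA$, for $k\geq0$. Let $\mathfrak z$ be the real Lie algebra of vector fields generated by the $Z_C$.

\begin{lem}\label{l:bracket}
Every $\phi\in\mO$ has a smooth gradient $\nabla\phi\colon\mA\to\mA$, and $i\nabla\phi\in\mathfrak z$.
\end{lem}

\begin{proof}
For $\phi=F_C$ we have $i\nabla\phi=Z_{iC}$. Suppose the claim holds for $\phi$. The differentials $A=dZ_C$ and $B=d\nabla\phi$ are Hessians, so they are symmetric for $\langle\cdot,\cdot\rangle$. Therefore $Z_C\phi=\langle\nabla\phi,Z_C\rangle$ has the smooth gradient $BZ_C+A\nabla\phi$. Since $A$ is conjugate linear,
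$$[Z_C,i\nabla\phi]=iBZ_C-A(i\nabla\phi)=i\nabla(Z_C\phi).$$
So the claim holds for $Z_C\phi$.
\end{proof}

\section{The closure of a training orbit}\label{s5}

We first record what is conserved. At a connection $a$, put $\mD\eta=\eta'+[a^*,\eta]$. For any matrix function $M$ in $H^1$,
\begin{equation}\label{e:D}
\mD(Y^{-1}MY)=Y^{-1}M'Y.
\end{equation}
So $\mD$ maps $H^1$ onto $L^2$, and its kernel consists of the $V_Q(a)$. Define
$$\mL(a)=\{b\in\mA\mid\omega(b)=\omega(a),\ \im\Tr b'=\im\Tr a'\}.$$

\begin{prop}\label{p:level}
The set $\mL(a)$ is a closed submanifold of $\mA$, diffeomorphic to a Hilbert space. Its tangent space at $a$ is
$$\mT_a=\{\eta\in\mA\mid\mD\eta\in L^2([0,1],\su(n))\}.$$
Every gradient flow preserves $\mL(a)$.
\end{prop}

\begin{proof}
Write $a=h+u$ with $u$ skew-Hermitian, so that $\omega=2(h'-[u,h])$. The map $a\mapsto(h(0),u,\omega)$ is a diffeomorphism onto the space of triples consisting of a Hermitian matrix, a skew-Hermitian $H^1$ function, and a Hermitian $L^2$ function. Indeed, its inverse is found by solving the linear equation $h'=[u,h]+\omega/2$. In these coordinates $\mL(a)$ is a closed affine subspace.

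We have $d\omega(\eta)=\mD\eta+(\mD\eta)^*$ and $\Tr\eta'=\Tr\mD\eta$. This identifies the tangent space. It also gives the last claim, since $\mD V_Q=0$.
\end{proof}

The conservation of $\omega$ is known; see \cite{MPG26} and \cite[Section 5]{PU26}. To show that nothing further restricts training, we need the infinitesimal form of the inverse problem. It is an $H^1$ version of the completeness of squared eigenfunctions in scattering theory (compare \cite{Kau76}).

\begin{lem}\label{l:squared}
Let $J$ be continuous. As $Q$ ranges over $\gl(n,\CC)$, the solutions of $\theta'=[Q+J,\theta]$ span a dense subspace of
$$\Theta=\{\theta\in\mA\mid\Tr\theta'=0\}.$$
\end{lem}

\begin{proof}
These solutions are the functions $\Psi M\Psi^{-1}$ with $M$ constant. They lie in $\Theta$, and their real and complex spans agree. Let $\ell$ be a continuous complex linear functional on $\mA$ which kills them. We must show that $\ell$ kills $\Theta$.

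The map $\theta\mapsto(\theta(0),\theta'-[J,\theta])$ is an isomorphism from $\mA$ to $\gl(n,\CC)\times L^2$. So
$$\ell(\theta)=\Tr(k_0\theta(0))+\int_0^1\Tr\left(k\,(\theta'-[J,\theta])\right)$$
for some matrix $k_0$ and some $k\in L^2$. The solutions with $Q=0$ show that $k_0=0$.

Fix $Q$ with distinct eigenvalues, and put $\Psi=\Psi(\cdot\,;tQ)$. For all $M$ and $t$,
$$0=\ell(\Psi M\Psi^{-1})=t\Tr\left(M\int_0^1\Psi^{-1}[k,Q]\Psi\right).$$
So the integral vanishes for $t\neq0$, and by continuity for $t=0$. Therefore
$$R=\Psi\left(\int_0^x\Psi^{-1}[k,Q]\Psi\right)\Psi^{-1}$$
vanishes at $x=0$ and $x=1$ for all $t$. It solves
$$R'=t[Q,R]+[J,R]+[k,Q].$$
By Corollary \ref{c:liouville}, $[Q,R]=0$, so $R$ is diagonal in an eigenbasis of $Q$. A commutator with a diagonal matrix has zero diagonal, so the diagonal part of the equation reads $R'=0$. Hence $R=0$, and $[k,Q]=0$ almost everywhere.

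Apply this to two such matrices $Q$ whose common commutant is the scalars. We find that $k$ is a scalar function, and then $\ell(\theta)=\int_0^1k\Tr\theta'$ vanishes on $\Theta$.
\end{proof}

Next we transfer this from the potential $J$ back to the connection.

\begin{lem}\label{l:Gamma}
Fix $a,\theta\in\mA$, and put $J=J_a$ and $\beta=Y^{-1}\theta Y$. The gradient at $a$ of the function $b\mapsto\re\int_0^1\Tr(\theta J_b)$ is
$$\Gamma\theta=\beta+\beta^*+Y^{-1}\left(\int_x^1[J,\theta]\right)Y.$$
The real linear map $\Gamma\colon\mA\to\mA$ is bounded. Every $\xi\in i\mT_a$ has the form $\Gamma\theta+V_Q(a)$ with $\theta\in\Theta$.
\end{lem}

\begin{proof}
By \eqref{e:dX}, the variation of $J$ in the direction $\eta$ is
$$\delta J=Y(\eta+\eta^*)Y^{-1}+[L,J],\qquad L(x)=\int_0^xY\eta^*Y^{-1}.$$
The first term contributes $\beta+\beta^*$ to the gradient. For the second, use $\Tr(\theta[L,J])=\Tr([J,\theta]L)$ and exchange the order of integration. Boundedness is clear from the formula.

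Put $\sigma=Y^{-1}(\theta'-[J,\theta])Y$. By \eqref{e:D}, applying $\mD$ to the sum of the first and third terms of $\Gamma\theta$ gives $\sigma$. Also
$$\sigma=\mD\beta-[a+a^*,\beta]=\beta'-[a,\beta],$$
so $\sigma^*=\mD(\beta^*)$. Thus $\mD\Gamma\theta=\sigma+\sigma^*$.

If $\xi\in i\mT_a$, then $\mD\xi$ is Hermitian and trace free. Solve $\theta'-[J,\theta]=\frac12Y(\mD\xi)Y^{-1}$. Then $\theta\in\Theta$ and $\mD(\xi-\Gamma\theta)=0$, so $\xi-\Gamma\theta$ is some $V_Q(a)$.
\end{proof}

\begin{prop}\label{p:dense}
At every $a\in\mA$, the vectors $i\nabla\phi(a)$ with $\phi\in\mO$ form a dense subspace of $\mT_a$. In particular, the values of $\mathfrak z$ at $a$ are dense in $\mT_a$.
\end{prop}

\begin{proof}
The fields in $\mathfrak z$ are tangent to $\mL(a)$, so by Lemma \ref{l:bracket} these vectors lie in $\mT_a$. Let $\mN$ be the closure of $\{\nabla\phi(a)\mid\phi\in\mO\}$. It contains every $V_Q(a)$. By Lemmas \ref{l:squared} and \ref{l:Gamma}, it suffices to show that $\Gamma\theta\in\mN$ whenever $\theta'=[Q+J_a,\theta]$.

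Fix matrices $Q$ and $M$. For real $t$, define a function on $\mA$ by
$$\psi_t(b)=\re\Tr\left(M\mF_{J_b}(tQ)\right).$$
By Theorem \ref{t:step} and Lemma \ref{l:straight},
$$\frac{\mathrm d^k}{\mathrm dt^k}\Big|_{t=0}\mF_{J_b}(tQ)=T(b)^*\,(\partial_C^kT)(b)\Big|_{C=(T(b)^*)^{-1}Q}.$$
The entries of $\partial_C^kT$ are polynomials in $C$ with coefficients in $\mO+i\mO$, and the entries of $T$ lie in $\mO+i\mO$. So each Taylor coefficient of $\psi_t$ at $t=0$ is a smooth function of finitely many elements of $\mO$. By the chain rule, its gradient at $a$ lies in $\mN$.

On the other hand, $\delta\mF_J(tQ)=\Psi(1)\int_0^1\Psi^{-1}\,\delta J\,\Psi$, where $\Psi=\Psi(\cdot\,;tQ)$. Hence
$$\nabla\psi_t(a)=\Gamma\theta_t,\qquad\theta_t=\Psi M\Psi(1)\Psi^{-1}.$$
The map $t\mapsto\theta_t\in\mA$ is entire. So, for real $t$, $\Gamma\theta_t$ is a convergent power series whose coefficients lie in $\mN$. Thus $\Gamma\theta_1\in\mN$. As $M$ varies, $\theta_1$ runs through all solutions of $\theta'=[Q+J_a,\theta]$.
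\end{proof}

The passage from dense brackets to dense orbits is an infinite-dimensional Chow-Rashevskii theorem, of the kind in \cite{Led04}. We include the short argument. It uses Edelstein's theorem \cite{Ede68}: for a nonempty closed subset of a Hilbert space, the points which have a nearest point in that subset are dense.

\begin{thm}\label{t:orbit}
For every $a\in\mA$, the closure of the set of connections reachable from $a$ by schedules is $\mL(a)$. Moreover, each $b\in\mL(a)$ is a limit of reachable connections $b_j$ with $T(b_j)=T(b)$.
\end{thm}

\begin{proof}
Identify $\mL(a)$ with a Hilbert space by Proposition \ref{p:level}, and let $\mR\subset\mL(a)$ be the closure of the reachable set. Since $-Z_C=Z_{-C}$, the local flows of the $Z_C$ preserve the reachable set in both time directions. By continuity they preserve $\mR$.

Suppose $\mR\neq\mL(a)$. Then some $p\notin\mR$ has a nearest point $q\in\mR$. Put $e=\|\cdot-p\|^2$. Let $U$ be an iterated bracket of $k$ of the fields $Z_C$. The corresponding iterated commutator of their time $\epsilon$ flows moves $q$ to a point $q_\epsilon\in\mR$, and Taylor's formula gives
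$$e(q_\epsilon)=e(q)+\epsilon^k\,Ue(q)+O(\epsilon^{k+1}).$$
So $Ue(q)\geq0$. As $-U$ is also such a bracket, $Ue(q)=0$. By Proposition \ref{p:dense} at the point $q$, the differential of $e$ vanishes at $q$. This means $p=q$, a contradiction.

For the last claim, consider the value of $T$ after following $Z_C$ for unit time from a point near $b$. At $b$ and $C=0$, its derivative in $C$ is $C\mapsto dT(Z_C)$. This is invertible, because $\re\Tr(dT(Z_C)C^*)=\langle Z_C,Z_C\rangle>0$ for $C\neq0$. By the implicit function theorem, one more flow with small $C$ corrects $T$ exactly.
\end{proof}

\begin{cor}\label{c:laws}
A continuous function on $\mA$ is conserved by all gradient flows if and only if it depends only on $\omega$ and $\im\Tr a'$.
\end{cor}

\begin{proof}
By Theorem \ref{t:orbit}, such a function is constant on each $\mL(a)$. The converse is Proposition \ref{p:level}.
\end{proof}

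For example, start from the identity network $a=0$. Training that returns $T$ exactly to $I$ can approximate $g\cdot0$ for every $g\in\mG$ with values in $SU(n)$. This parallels the dense holonomy of the Coulomb connection in Yang-Mills theory, found by Narasimhan and Ramadas \cite{NR79}. The closure in Theorem \ref{t:orbit} cannot be dropped, since training changes $a$ only by elements of $H^2$.

\begin{rmk}\label{r:phase}
For finite $N$, a gradient flow has $\frac{\mathrm d}{\mathrm ds}\log\det W_p=\Tr(J_p^{-1}Q)$. The discrete analogue of $\im\Tr a'$ is $\arg\det W_{p+1}-\arg\det W_p$. It is conserved for all losses only if $J_{p+1}=J_p$, that is, only if $\Omega_p=0$.
\end{rmk}

We finish by deciding when the connection can be replaced by finitely many variables. The obstruction is the Lie rank of realization theory \cite{Fli83}, which Proposition \ref{p:dense} allows us to compute.

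\begin{df}
A \emph{finite-dimensional model} for $a$ is a finite-dimensional manifold with a base point, smooth vector fields $\hat Z_C$, and a smooth matrix function $\hat T$, satisfying the following. For each list $C_1,\dots,C_k$ and all small durations, the value of $\hat T$ after following the $\hat Z_{C_j}$ from the base point equals the value of $T$ after following the $Z_{C_j}$ from $a$.
\end{df}

\begin{thm}\label{t:model}
A connection $a$ has a finite-dimensional model if and only if $\omega(a)$ is scalar almost everywhere.
\end{thm}

\begin{proof}
Sufficiency is the computation of \cite{CMV23,MPG26}, which we recall. If $\omega$ is scalar, solve $2\varphi''I=\omega$ with $\varphi(0)=\varphi(1)=0$. The conformal gauge transformation $e^{-\varphi}$ makes $\omega=0$, and by Lemma \ref{l:conf} it does not affect the evolution of $T$. When $\omega=0$, Theorem \ref{t:step} gives $J=2h(0)$ and $S=(T^*T)^x$. So along the flow of $Z_C$,
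$$\dot T=T\int_0^1(T^*T)^{-x}\,T^*C\,(T^*T)^x\,\mathrm dx.$$
This is a model on $GL(n,\CC)$.

Now suppose there is a model of dimension $m$. Differentiating in the durations shows that $Z_{C_1}\cdots Z_{C_k}T(a)$ can be computed in the model. So, for $U\in\mathfrak z$ and $\phi\in\mO$, the number $U\phi(a)=\langle U(a),\nabla\phi(a)\rangle$ is the pairing of the corresponding vector and covector at the base point. Every matrix of such numbers has rank at most $m$. By Proposition \ref{p:dense}, the pairing $\langle\cdot,\cdot\rangle$ between $\mT_a$ and $i\mT_a$ has rank at most $m$. Therefore
$$\mathcal K=\{\eta\in\mT_a\mid\langle\eta,i\mT_a\rangle=0\}$$
has finite codimension in $\mT_a$.

Let $\eta\in\mathcal K$. It is orthogonal to every $V_Q(a)$, so $dT(\eta)=0$. Put $\alpha=X(\int_0^xX^{-1}\eta X)X^{-1}$. Then $\eta=\alpha'-[a,\alpha]$ and $\alpha(0)=\alpha(1)=0$. Integration by parts gives
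\begin{equation}\label{e:parts}
\langle\eta,\xi\rangle=-\langle\alpha,\mD\xi\rangle\quad\text{for all }\xi\in\mA.
\end{equation}
As $\xi$ ranges over $i\mT_a$, the function $\mD\xi$ ranges over all trace free Hermitian $L^2$ functions. So the Hermitian part of $\alpha$ is scalar. Also $\Tr\alpha''=\Tr\eta'=0$, so $\Tr\alpha=0$. Hence $\alpha$ takes values in $\su(n)$, and $\eta$ is an infinitesimal unitary gauge transformation. Unitary gauge transformations conjugate $\omega$, so $[\alpha,\omega]=d\omega(\eta)=0$.

Let $\mathcal K'$ be the space of $\xi\in\mA$ with $\mD\xi=[\omega,\chi]$ for some bounded measurable Hermitian $\chi$. It lies in $\mT_a$. By \eqref{e:parts} and $[\alpha,\omega]=0$, it is orthogonal to $\mathcal K$, so it is finite-dimensional. But if $\omega$ is not scalar on a set of positive measure, there are infinitely many nonzero functions $[\omega,\chi]$ supported on disjoint measurable sets. Since $\mD$ is onto, $\mathcal K'$ would then be infinite-dimensional. So $\omega$ is scalar almost everywhere.
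\end{proof}

\end{document}
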